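# Estimation of KL Divergence by Two Parties: Optimal Minimax Rate with Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** One party holds $m$ i.i.d. samples from $P$ and another holds $n$ i.i.d. samples from $Q$, where the alphabet has size $k$ and the density ratio is at most $f$. Using shared randomness and $B$ bits of interactive communication, they estimate $D(P\|Q)$. For pooled samples, Bu, Zou, Liang and Veeravalli showed that the bias of the plug-in estimator can be reduced by a factor $\log k$. We show that, for the bias caused by $Q$, the best factor available to two parties is $\log B$. Specifically, let $2\le B\le c_0k$ for a small universal constant $c_0$, and let $f\ge\log^2k$, $m\ge k/\log k$, $n\ge kf/\log B$ and $\log^2n\le k$. Then the minimax quadratic risk is of order
$$\Big(\frac{k}{m\log k}+\frac{kf}{n\log B}\Big)^2+\frac{\log^2f}{m}+\frac{\log^2 f}{B}\min\Big\{B,\log f,\log\frac kB\Big\}.$$
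One message from the holder of the $P$-sample attains this rate. If only the holder of the $Q$-sample may speak and $B\ge f$, the last two terms are replaced by $f/B$. The lower bounds use joint priors on $(P,Q)$ that differ only in how the two distributions are coupled.

## I. Introduction

The Kullback–Leibler (KL) divergence is a standard way to compare two data sources, such as two sensors or two text collections. The two data sets are often stored in different places. This paper asks how much of the accuracy of optimal KL divergence estimation survives when few bits can pass between them.

Let $\mathcal M_{k,f}$ be the set of pairs of distributions on $[k]$ with $P_i\le fQ_i$ for all $i$, where $f$ may depend on $k$. On this set,
$$D(P\|Q)=\sum_iP_i\log\frac{P_i}{Q_i}\in[0,\log f].$$
Alice observes $m$ i.i.d. samples from $P$, with empirical distribution $\hat P$. Independently, Bob observes $n$ i.i.d. samples from $Q$, with counts $N_1,\dots,N_k$.

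The parties know $k,m,n,f$ and have shared randomness and unlimited computing power. In a *$B$-bit protocol* they exchange at most $B$ bits in any number of rounds, after which a designated party outputs $\hat D$. Define
$$R_B^*\triangleq\inf_{B\text{-bit protocols}}\ \sup_{(P,Q)\in\mathcal M_{k,f}}\mathbb E\big[(\hat D-D(P\|Q))^2\big].$$
Let $R_B^{\leftarrow}$ be the same quantity when only Bob may speak.

For pooled samples, Bu, Zou, Liang and Veeravalli [1, Prop. 3] proved that the minimax risk satisfies
$$R^*\gtrsim\Big(\frac{k}{m\log k}+\frac{kf}{n\log k}\Big)^2+\frac{\log^2f}{m}+\frac fn \tag{1}$$
if $m\gtrsim k/\log k$, $n\gtrsim kf/\log k$, $f\ge\log^2k$ and $\log^2n\lesssim k$. They matched this bound under slightly stronger conditions, as did Han, Jiao and Weissman [2]. The two factors $\log k$ are the entire advantage over the plug-in approach.

### A. Notations

Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants, and $a\gg b$ means $a/b\to\infty$ as $k\to\infty$. We put
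$$\beta_P=\frac{k}{m\log k},\qquad \beta_Q=\frac{kf}{n\log B},\qquad \kappa=\min\Big\{B,\log f,\log\frac kB\Big\}.$$
The standing conditions are
$$2\le B\le c_0k,\qquad f\ge\log^2k,\qquad m\ge\frac{k}{\log k},\qquad n\ge\frac{kf}{\log B}, \tag{2}$$
where $c_0$ is a sufficiently small universal constant. Under (2), $k$ and $f$ may therefore be assumed larger than any fixed constant. Also $\kappa\ge2$, $n\ge k\log k$ and $k/m\le\sqrt f$. Terms with $P_i=Q_i=0$ are omitted from sums of ratios.

### B. Comparison to Related Problems

Andoni, Malkin and Shekel Nosatzki [4] introduced this two-party model for distribution testing. They showed that closeness testing with $n$ samples per party takes about $k^2/n^2$ bits, up to polylogarithmic factors. The effects studied here are themselves logarithmic, so they are invisible at that precision.

Hadar, Liu, Polyanskiy and Shayevitz [5], building on [6], showed that detecting correlation $\rho$ between uniform bits takes order $\rho^{-2}$ bits of interaction. We use their framework and need a stronger bound when one party's bits are sparse. When both parties' bits are sparse, Liu [7] found that interaction saves a logarithmic factor. We show that the corresponding factor cannot be saved when only one side is sparse.

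Entropy estimation with limited memory was studied in [8]. It was recently shown in [9] that the unrestricted sample complexity requires polynomially many bits of memory. That bound does not apply here, because each party can store its whole sample. Indeed, the entropy term keeps its factor $\log k$ in our rate. To our knowledge, the two-party minimax risk for KL divergence has not been determined before.

### C. Summary of Main Results

**Theorem 1.** *If (2) holds and $\log^2n\le k$, then*
$$R_B^*\asymp\Big(\frac{k}{m\log k}+\frac{kf}{n\log B}\Big)^2+\frac{\log^2f}{m}+\frac{\kappa\log^2f}{B}.$$
*The rate is attained by a single message from Alice to Bob.*

The term $f/n$ in (1) is absorbed by the other terms. The two gains in (1) thus behave differently. The gain for $P$ is local, whereas the full gain for $Q$ requires $B=k^{\Omega(1)}$.

The risk is nonincreasing in $m$ and $n$. Hence, for $2\le B\le c_0k$, $f\ge\log^2k$ and $\log^2n\le k$, our bounds show that it tends to zero if and only if
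$$m\gg\frac{k}{\log k}\vee\log^2f,\qquad n\gg\frac{kf}{\log B},\qquad B\gg\kappa\log^2f.$$
For example, when $f=k$ the last condition is $B\gg\log^3k$. Any polylogarithmic budget then forces $n\gg kf/\log\log k$, compared with $n\gg kf/\log k$ for pooled samples.

In the other direction of communication, the cost grows linearly in $f$.

**Theorem 2.** *If (2) holds, $\log^2n\le k$ and $B\ge f$, then*
$$R_B^{\leftarrow}\asymp\Big(\frac{k}{m\log k}+\frac{kf}{n\log B}\Big)^2+\frac fB.$$
*If (2) holds and $B<f$, then $R_B^{\leftarrow}\gtrsim1$.*

The condition $\log^2n\le k$ is used only to quote (1). Sections II and III give the lower and upper bounds, and the appendices contain the detailed proofs.

## II. Minimax Lower Bounds

The lower bounds of [1] fix one distribution and place priors on the other. This cannot detect the cost of communication, since one party could then do all the work. Our hypotheses instead give $P$ the same law and $Q$ the same law, and change only their coupling.

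### A. Reduction to Testing Dependence

For $u,v\in\{0,1\}$ define
$$\mathsf P_{a,b,z}(u,v)=\mathrm{Bern}_a(u)\,\mathrm{Bern}_b(v)\,\big(1+z(u-a)(v-b)\big).$$
Its marginals are $\mathrm{Bern}_a$ and $\mathrm{Bern}_b$. Let $K=k-1$, and give Alice $\mathbf U=(U_1,\dots,U_K)$ and Bob $\mathbf V=(V_1,\dots,V_K)$. The pairs $(U_i,V_i)$ are i.i.d. with law
$$H_0:\ \mathsf P_{\alpha,1/2,0}\qquad\text{or}\qquad H_1:\ \mathsf P_{\alpha,1/2,\rho}.$$
Under $H_1$,
$$\mathbb P(V_i=1\mid U_i=u)=\tfrac12+\tfrac\rho4(u-\alpha). \tag{3}$$

**Lemma 1.** *There are universal $C,\rho_0>0$ with the following property. Let $0<\alpha\le1/2$ and $0<\rho\le\rho_0$. The laws $\mathcal O_j$ of the output of any $B$-bit protocol under $H_j$ satisfy*
$$D(\mathcal O_1\|\mathcal O_0)\le\frac{C\rho^2B}{\log(1/\alpha)}.$$
*If only Bob speaks, then $D(\mathcal O_1\|\mathcal O_0)\le C\alpha\rho^2B$.*

*Proof.* See Appendix A. The case $\alpha=1/2$ is due to [5]. ∎

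**Lemma 2.** *Associate a prior on $(P,Q)$ and a number $d_j$ with each $H_j$, and let $\Delta=|d_1-d_0|>0$. Suppose that:*

1. *From $\mathbf U$ and $\mathbf V$, by local rules that do not depend on $j$, the parties can generate samples whose joint law under $H_j$ is within total variation $1/10$ of the law of the samples under prior $j$.*
2. *Under prior $j$, with probability at least $9/10$, we have $(P,Q)\in\mathcal M_{k,f}$ and $|D(P\|Q)-d_j|\le\Delta/4$.*
3. *The applicable bound in Lemma 1 is at most $1/50$.*

*Then the corresponding minimax risk is at least $\Delta^2/64$.*

*Proof.* Run a protocol of worst-case risk $R$ on the generated samples, and select the $d_j$ nearest to its output. By Markov's inequality, each error probability is at most $1/5+16R/\Delta^2$. By Pinsker's inequality, the two error probabilities sum to at least $9/10$. ∎

### B. Lower Bound on the Term Corresponding to the Bias

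**Proposition 1.** *Assume (2), except that $m$ is arbitrary. Then $R_B^*\gtrsim\beta_Q^2$.*

*Outline of Proof.* Alice's bit $U_i$ determines whether $i$ belongs to the support of $P$. Under $H_1$ it also selects one of two priors for $Q_i$ that share about $\log B$ moments. Moment matching makes the two laws of $N_i$ close in total variation. This alone is not enough, because Bob could find a rare but revealing count and ask Alice about that symbol. We add a common component that makes the two laws close in ratio at every count. Bob can then simulate $N_i$ from a weakly correlated bit. Appendix B gives the details. ∎

### C. Lower Bounds on the Terms Corresponding to the Variance

**Proposition 2.** *Let $f\ge e^4$ and $2\le B\le c_0k$. For all $m$ and $n$,*
$$R_B^*\gtrsim\frac{\kappa\log^2f}{B},\qquad R_B^{\leftarrow}\gtrsim1\wedge\frac fB.$$

*Outline of Proof.* We take $P$ uniform on a sparse random set, and let Bob's bits choose between two values for each $Q_i$. The divergence is then governed by the average of Bob's bits over Alice's set. The two bounds use different sparsity levels. Appendix C gives the details. ∎

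## III. Minimax Upper Bounds via Optimal Protocols

Condition (2) is assumed throughout this section.

### A. A Centralized Statistic

As in [1], we estimate the entropy $H(P)$ and the cross term $\sum_iP_i\log(1/Q_i)$ separately. For $m\ge k/\log k$, Wu and Yang [3, Thm. 1] provide an estimator $\hat H$ with
$$\mathbb E(\hat H-H(P))^2\lesssim\beta_P^2+\frac{\log^2k}{m}\quad\text{for every }P. \tag{4}$$
For the cross term we use a correction whose size is tuned to $B$. Let $h_t=\sum_{s=1}^t1/s$, with $h_0=0$, and set
$$L=\Big\lceil\frac{\log_2B}{200}\Big\rceil,\qquad A=2^{12L}.$$
Then $L\asymp\log B$ and $A^3\log^2B\lesssim B^{1/4}$.

**Lemma 3.** *There is a function $g(N)=h_n-h_N-\psi(N)$ on $\{0,\dots,n\}$ with $|\psi(N)|\le A/(N+1)^2$ such that, for $0<q\le1$ and $N\sim\mathrm{Bin}(n,q)$,*
$$0\le\log\frac1q-\mathbb E\,g(N)\le\frac{4}{nLq}.$$

The uncorrected part $h_n-h_N$ is the series estimator of Zhang and Grabchak [10].

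**Lemma 4.** *For $(P,Q)\in\mathcal M_{k,f}$, the statistic $\widetilde D=\sum_i\hat P_i\,g(N_i)-\hat H$ satisfies*
$$\mathbb E(\widetilde D-D(P\|Q))^2\lesssim\beta_P^2+\beta_Q^2+\frac{\log^2f}{m}+\frac1B.$$
*Moreover, the event*
$$\mathcal E=\Big\{\hat P_i\le32f\Big(\frac{N_i}{n}\vee\frac1k\Big)\text{ for all }i\Big\}$$
*has probability at least $1-2/k$.*

Both lemmas are proved in Appendix D.

### B. Communicating the Statistic

**Proposition 3.** *Under (2), one message of at most $B$ bits from Alice achieves worst-case risk*
$$O\Big(\beta_P^2+\beta_Q^2+\frac{\log^2f}{m}+\frac{\kappa\log^2f}{B}\Big).$$

*Outline of Proof.* Alice conveys about $B/\kappa$ symbols drawn from $\hat P$, at $O(\kappa)$ bits each, and Bob averages $g(N_i)$ over them. A control variate computed by Alice removes the dependence of the variance on the alphabet size. See Appendix E. ∎

**Proposition 4.** *Under (2) and $B\ge f$, we have $R_B^{\leftarrow}\lesssim\beta_P^2+\beta_Q^2+f/B$.*

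*Outline of Proof.* Small counts are handled by sampling symbols uniformly. The contribution of large counts is an inner product of two vectors whose squared norms multiply to $O(f)$, and it is estimated from one-bit random projections. See Appendix F. ∎

Since $R^*\le R_B^*\le R_B^{\leftarrow}$, inequality (1) and Propositions 1–4 prove Theorems 1 and 2.

## IV. Conclusion

Under the conditions of Theorem 1, we determined the two-party minimax risk for KL divergence up to constants. The improvement that [1] obtains in the $Q$-sample size is limited to the logarithm of the number of bits exchanged, however many rounds are used. One message is optimal if it is sent by the holder of the $P$-sample. Budgets above $c_0k$ and computationally efficient decoding are not treated here.

## Appendix A: Proof of Lemma 1

By convexity of divergence, we may fix all randomness. The transcript $\Pi$ then takes at most $2^B$ values, and each value corresponds to a product set of inputs. All mutual informations below are computed under $H_1$.

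### A. Reduction to One Coordinate

This step follows the approach of [5], [6]. Under $H_0$, the vectors $\mathbf U$ and $\mathbf V$ are independent given $\Pi$. The chain rule therefore gives
$$I(\mathbf U;\mathbf V)=D\big(\mathbb P^1_{\mathbf{UV}\Pi}\|\mathbb P^0_{\mathbf{UV}\Pi}\big)\ge D\big(\mathbb P^1_{\mathbf V\Pi}\|\mathbb P^0_{\mathbf V\Pi}\big)+I(\mathbf U;\mathbf V\mid\Pi),$$
and likewise with $\mathbf U$ and $\mathbf V$ exchanged. Put
$$W_i=(\Pi,\mathbf U_{<i},\mathbf V_{>i}),\qquad \delta_i=I(U_i;V_i)-I(U_i;V_i\mid W_i).$$
The chain rule also gives $I(\mathbf U;\mathbf V\mid\Pi)\ge\sum_iI(U_i;V_i\mid W_i)$. Hence, whichever party produces the output,
$$D(\mathcal O_1\|\mathcal O_0)\le\sum_i\delta_i.$$

We show below that
$$\delta_i\le\eta\,\big(I(U_i;W_i)+I(V_i;W_i)\big), \tag{5}$$
with $\eta\asymp\rho^2/\log(1/\alpha)$ in general and $\eta=\alpha\rho^2$ if only Bob speaks. Choose $\rho_0\le1/8$ so that $\eta\le1/4$. We have $I(U_i;W_i)=I(U_i;W_i\mid V_i)+\delta_i$, and symmetrically for $V_i$. Thus (5) implies
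$$\delta_i\le2\eta\,\big(I(U_i;W_i\mid V_i)+I(V_i;W_i\mid U_i)\big).$$
Since the pairs are independent,
$$\sum_iI(U_i;W_i\mid V_i)=\sum_iI(U_i;\Pi\mid\mathbf U_{<i},\mathbf V_{\ge i})\le\sum_iI(U_i;\Pi\mid\mathbf U_{<i},\mathbf V)=I(\mathbf U;\Pi\mid\mathbf V)\le B.$$
The other sum is bounded in the same way. Therefore $\sum_i\delta_i\le4\eta B$, as required.

### B. Proof of (5)

Fix a value of $W_i$. By the product structure, summing over $\mathbf U_{>i}$ gives a factor $\phi(U_i)$, and summing over $\mathbf V_{<i}$ gives a factor $\chi(V_i)$. So the conditional law of $(U_i,V_i)$ has the form $\phi(u)\chi(v)\mathsf P_{\alpha,1/2,\rho}(u,v)$. Either it has a deterministic marginal, or it has the same odds ratio as $\mathsf P_{\alpha,1/2,\rho}$.

Drop the index $i$ and write
$$a=\mathbb P(U=1\mid W),\qquad b=\mathbb P(V=1\mid W),\qquad x=a-\alpha,\qquad y=b-\tfrac12.$$
Let $d=D(\mathrm{Bern}_a\|\mathrm{Bern}_\alpha)$. Then $\mathbb Ex=\mathbb Ey=0$, $I(U;W)=\mathbb Ed$ and $I(V;W)\ge2\mathbb Ey^2$.

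*Only Bob speaks.* Here $\phi$ is constant, so $U-V-W$ is a Markov chain and $x=\rho\alpha(1-\alpha)y$. Bounding $d$ by the $\chi^2$-divergence gives
$$\delta=I(U;W)\le\frac{\mathbb Ex^2}{\alpha(1-\alpha)}\le\alpha\rho^2I(V;W).$$

*General protocols.* With $\bar a=1-a$ and $\bar b=1-b$, the log odds ratio of $\mathsf P_{a,b,z}$ is
$$\Theta(z,a,b)=\log\frac{(1+z\bar a\bar b)(1+zab)}{(1-z\bar ab)(1-za\bar b)}.$$
It vanishes at $z=0$, and $\partial_z\Theta\in[2/3,2]$ for $|z|\le1/2$. By the implicit function theorem, $\Theta=\theta$ has a solution $z(\theta,a,b)$ that is smooth on $[-\frac14,\frac14]\times[0,1]^2$, including the boundary. Define
$$J(\theta,a,b)=\sum_{u,v}\mathrm{Bern}_a(u)\,\mathrm{Bern}_b(v)\,\varphi\big(z(\theta,a,b)(u-a)(v-b)\big),$$
where $\varphi(t)=(1+t)\log(1+t)-t$. This is the mutual information of $\mathsf P_{a,b,z(\theta,a,b)}$, and it vanishes when a marginal is deterministic.

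A positive $2\times2$ law is determined by its marginals and odds ratio. So for $\theta=\Theta(\rho,\alpha,\frac12)\in[0,2\rho]$,
$$\delta=J(\theta,\alpha,\tfrac12)-\mathbb EJ(\theta,a,b).$$

The function $J$ is smooth on a compact set, and $J=\partial_\theta J=0$ at $\theta=0$. Its derivatives in $(a,b)$ of order at most three are therefore $O(\theta^2)$. Since $J=0$ at $a=0$, we also have $|\partial_b^2J|\lesssim\theta^2a$. In the Taylor expansion at $(\alpha,\frac12)$ the linear term has mean zero, so
$$\delta\lesssim\rho^2\,\mathbb EG,\qquad G=x^2+|xy|+(a\vee\alpha)y^2.$$

It remains to show that $G\lesssim(d+y^2)/\ell$, where $\ell=\log(1/\alpha)$.

- If $\ell<4$, this follows from $d\ge2x^2$.
- If $a\le\sqrt\alpha$, then $x^2\le2(a\vee\alpha)d\le2\sqrt\alpha\,d$. Hence $G\le3\alpha^{1/4}(d+y^2)$, and $\alpha^{1/4}\le4/\ell$.
- If $\ell\ge4$ and $a>\sqrt\alpha$, then $G\le2a$, while $d\ge a\log(a/\alpha)-a\ge a\ell/4$.

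This proves (5). ∎

## Appendix B: Proof of Proposition 1

### A. Priors That Are Close at Every Count

We use the following result of Wu and Yang [3], which is restated in [1, App. D]. There are universal $c,c'>0$ such that, for every integer $M\ge1$, there exist probability measures $\nu_0,\nu_1$ on $[c/M^2,1]$ that have equal moments of orders $1,\dots,M$ and satisfy $\int\log x\,d(\nu_0-\nu_1)\ge c'$.

Let $\nu_u'$ be the image of $\nu_u$ under $x\mapsto Mx/20$. Let $\nu_*$ be the law of $\log2+\mathrm{Exp}(1)$, and put $\mu_u=(\nu_u'+\nu_*)/2$. For a universal $c_1>0$, these measures are supported on $[c_1/M,\infty)$, and
$$\int\log\lambda\,d(\mu_0-\mu_1)\ge\frac{c'}2,\qquad \int(\lambda^2+\log^2\lambda)\,d\mu_u\lesssim M^2. \tag{6}$$

Let $\pi_u(t)=\int e^{-\lambda}\lambda^t/t!\,d\mu_u$ and $\bar\pi=(\pi_0+\pi_1)/2$. Expanding $e^{-\lambda}$ and cancelling the matched moments gives
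$$\sum_t2^t|\pi_1(t)-\pi_0(t)|\le\frac12\sum_{t+l>M}\frac{2^t(M/20)^{t+l}}{t!\,l!}=\frac12\sum_{s>M}\frac{(3M/20)^s}{s!}\le2^{-M-1}.$$
The last step uses $s!\ge(s/e)^s$ and $3e/20<1/2$.

The Poisson mixture over $\nu_*$ is the law of the sum of a $\mathrm{Poi}(\log2)$ variable and an independent geometric variable with masses $2^{-t-1}$. Hence $\bar\pi(t)\ge2^{-t-3}$, and
$$|\pi_1(t)-\pi_0(t)|\le2^{2-M}\bar\pi(t)\qquad\text{for every }t\ge0. \tag{7}$$

### B. Applying Lemma 2

Take $\alpha=1/2$, $M=\lceil\log_2B\rceil+C_1$ and $\rho=2^{3-M}$. For a large integer constant $C_1$, we have $\rho\le\rho_0$ and condition 3 holds. Note that $M\asymp\log B$.

Under prior 1, draw $\lambda_i\sim\mu_{U_i}$ independently for $i\le K$. Under prior 0, draw the $\lambda_i$ i.i.d. from $\bar\mu=(\mu_0+\mu_1)/2$, independently of $\mathbf U$. Let
$$\mathcal S=\{i:U_i=1\},\qquad \Sigma=2n+\sum_{i\le K}\lambda_i,\qquad \epsilon=c_2\beta_Q,$$
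where $c_2<1$ is a small constant. Set $Q=(\lambda_1,\dots,\lambda_K,2n)/\Sigma$. Let $P$ spread mass $\epsilon$ uniformly on $\mathcal S$ and put mass $1-\epsilon$ on symbol $k$. If $\mathcal S$ is empty, $P$ is an arbitrary fixed distribution.

*Condition 1.* Alice knows $P$ and samples from it. For $i\le K$, Bob draws a count from
$$\bar\pi+\frac4\rho\Big(V_i-\frac12\Big)(\pi_1-\pi_0),$$
which is a probability distribution by (7). By (3), given $U_i$, this count has law $\pi_{U_i}$ under $H_1$ and $\bar\pi$ under $H_0$. In both cases this is the conditional law of a $\mathrm{Poi}(\lambda_i)$ count under the corresponding prior.

Bob adds a $\mathrm{Poi}(2n)$ count for symbol $k$, arranges all occurrences in random order, and keeps the first $n$. Independent Poisson counts in random order form an i.i.d. $Q$-sample of independent length $\mathrm{Poi}(\Sigma)$. This length is below $n$ with probability at most $2/n\le1/10$.

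*Condition 2.* Let $\gamma_0=\int\log\lambda\,d\bar\mu$ and $\gamma_1=\int\log\lambda\,d\mu_1$. The mean $\mathbb E\Sigma$ is the same under both priors, and $\mathbb E\Sigma\asymp n$ because $kM\lesssim n$. By (6) and Chebyshev's inequality, with probability at least $9/10$ under prior $j$,
$$|\mathcal S|=\frac K2+O(\sqrt k),\qquad \Sigma=\mathbb E\Sigma+O(M\sqrt k),\qquad \frac1{|\mathcal S|}\sum_{i\in\mathcal S}\log\lambda_i=\gamma_j+O\Big(\frac M{\sqrt k}\Big).$$
On this event, $P_i/Q_i\lesssim\epsilon nM/k\lesssim c_2f$ for $i\le K$, and $P_k/Q_k\lesssim1$. So $(P,Q)\in\mathcal M_{k,f}$ when $c_2$ is small. Furthermore,
$$D(P\|Q)=\epsilon\log\frac{\epsilon}{|\mathcal S|}-\frac{\epsilon}{|\mathcal S|}\sum_{i\in\mathcal S}\log\lambda_i+(1-\epsilon)\log\frac{1-\epsilon}{2n}+\log\Sigma.$$
Define $d_j$ by replacing the three random quantities with $K/2$, $\gamma_j$ and $\mathbb E\Sigma$. Then $\Delta\ge c'\epsilon/4$ by (6). Since $f\ge\log^2k$,
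$$|D(P\|Q)-d_j|\lesssim\frac{\epsilon M}{\sqrt k}+\frac{M\sqrt k}{n}\lesssim\frac{\epsilon\log k}{\sqrt k},$$
which is below $\Delta/4$ for large $k$. Lemma 2 gives $R_B^*\gtrsim\beta_Q^2$. ∎

## Appendix C: Proof of Proposition 2

Suppose that $\Lambda=\log(\alpha f/2)\ge1$. Let $P$ be uniform on $\mathcal S=\{i:U_i=1\}$, and arbitrary if $\mathcal S$ is empty. Let $Q_i=e^{-\Lambda V_i}/K$ for $i\le K$, with the remaining mass on symbol $k$. Each party knows its own distribution, so condition 1 of Lemma 2 holds exactly.

If $|\mathcal S|\ge\alpha K/2$, then $P_i/Q_i\le2e^\Lambda/\alpha=f$, and
$$D(P\|Q)=\log\frac K{|\mathcal S|}+\frac{\Lambda}{|\mathcal S|}\sum_{i\in\mathcal S}V_i.$$
Apply Chebyshev's inequality to $|\mathcal S|$, and then to the sum conditionally on $\mathcal S$. If $\alpha K$ is large, then with probability at least $9/10$ under $H_j$ we have $|\mathcal S|\ge\alpha K/2$ and
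$$D(P\|Q)=\log\frac1\alpha+\Lambda\Big(\frac12+\frac{j\rho(1-\alpha)}4\Big)+O\Big(\frac{\Lambda}{\sqrt{\alpha K}}\Big).$$
Thus condition 2 holds with $\Delta\ge\Lambda\rho/8$, provided $\rho^2\alpha K\ge C_2$ for a universal $C_2$.

In each case below, $c$ is chosen small enough that $\rho\le\rho_0$ and condition 3 holds. Then $c_0$ is chosen small in terms of $c$ and $C_2$.

*General protocols.* Take $\alpha=e^{-\kappa/2}$ and $\rho^2=c\kappa/B$, so that $\rho^2B/\log(1/\alpha)=2c$. Since $\alpha\ge f^{-1/2}$, we have $\Lambda\ge\frac14\log f\ge1$. Since $\alpha\ge\sqrt{B/k}$, we have $\rho^2\alpha K\ge c\sqrt{k/B}\ge C_2$. Lemma 2 gives $R_B^*\gtrsim\kappa\log^2f/B$.

*Only Bob speaks.* Take $\alpha=(6/f)\vee(1/B)$ and $\rho^2=c/(\alpha B)$. Then $\Lambda\ge\log3$ and $\rho^2\alpha K=cK/B\ge C_2$. Lemma 2 gives $R_B^{\leftarrow}\gtrsim\rho^2\asymp1\wedge(f/B)$. ∎

## Appendix D: Proofs of Lemmas 3 and 4

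### A. Proof of Lemma 3

The shifted Legendre polynomials $\mathcal L_l(y)=\sum_i(-1)^{l+i}\binom li\binom{l+i}{i}y^i$ are orthogonal on $[0,1]$. They satisfy $\mathcal L_l(1)=1$ and $\int_0^1\mathcal L_l^2=1/(2l+1)$, and their absolute coefficients sum to at most $8^l$. Define $F$ and $b_j$ by
$$F=\frac1{L^2}\sum_{l=0}^{L-1}(2l+1)\mathcal L_l,\qquad yF(y)^2=\sum_{j=1}^{2L-1}b_jy^j.$$
Then $\int_0^1F^2=L^{-2}$, $\sum_jb_j=1$ and $\sum_j|b_j|\le64^L$.

Let $n_0=\lfloor n/(2L)\rfloor\ge n/(4L)$ and $\zeta_s(N)=\binom{n-s}{N}/\binom nN$. The latter is the conditional probability that the first $s$ trials fail, given $N$ successes. Hence $\mathbb E\zeta_s(N)=(1-q)^s$ and $\zeta_s(N)\le(1-s/n)^N$. Set
$$\psi(N)=\sum_jb_j\sum_{s=jn_0+1}^n\frac{\zeta_s(N)}{s}.$$
Using $\binom{N+2}{2}x^2(1-x)^N\le1$ with $x=1/(4L)$, we obtain
$$|\psi(N)|\le64^L\log(4L)\Big(1-\frac1{4L}\Big)^N\le\frac{32L^2\log(4L)\,64^L}{(N+1)^2}\le\frac{A}{(N+1)^2}.$$

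For every $t\ge1$,
$$\sum_{s=1}^t\frac{(1-q)^s}{s}=\int_q^1\frac{1-(1-x)^t}{x}\,dx.$$
Taking expectations in $h_N=\int_0^1(1-(1-x)^N)\,dx/x$ shows that $\mathbb E[h_n-h_N]$ equals this expression at $t=n$. With $y=(1-x)^{n_0}$, it follows that
$$\log\frac1q-\mathbb Eg(N)=\int_q^1\frac{yF(y)^2}{x}\,dx.$$
This is nonnegative. Changing variables to $y$ bounds it by
$$\frac1{qn_0}\int_0^1y^{1/n_0}F(y)^2\,dy\le\frac1{qn_0L^2}\le\frac4{nLq}.\qquad∎$$

### B. Proof of Lemma 4

For $N$ distributed as $\mathrm{Bin}(n,q)$ or $\mathrm{Bin}(n-1,q)$, we have the standard bounds
$$\mathbb E\frac1{N+1}\le\frac1{nq},\qquad \mathbb E\frac1{(N+1)^2}\le\frac2{(nq)^2}. \tag{8}$$
Since $\log^2$ is concave on $[e,\infty)$, every positive random variable $\xi$ satisfies
$$\mathbb E\log^2\xi\le\log^2(e+\mathbb E\xi+\mathbb E\xi^{-1}). \tag{9}$$
With $\widetilde Q_i=(N_i+1)/n$, Lemma 3 and (8) give
$$|g(N_i)+\log\widetilde Q_i|\le1+|\psi(N_i)|,\qquad \sum_iP_i\,\mathbb E\psi(N_i)^2\le\frac{A^2kf}{n}\lesssim B^{1/4}\beta_Q. \tag{10}$$

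*Bias.* By Lemma 3, the statistic $S=\sum_i\hat P_ig(N_i)$ estimates $\sum_iP_i\log(1/Q_i)$ with bias at most $4kf/(nL)\lesssim\beta_Q$.

*Variance from Bob's sample.* We have $|g(N+1)-g(N)|\le3A/(N+1)$. The Efron–Stein inequality, applied by deleting one sample at a time, and (8) give
$$\mathrm{Var}\Big(\sum_iP_ig(N_i)\Big)\le n\sum_iQ_iP_i^2\frac{18A^2}{(nQ_i)^2}\le\frac{18A^2f}{n}\lesssim\frac{B^{1/4}\beta_Q}{k}\lesssim\beta_Q^2+\frac1B.$$

*Variance from Alice's sample.* We have $\widetilde Q_i\le2$ and $\sum_iP_i\mathbb E\widetilde Q_i^{-1}\le kf$. By (9) and (10),
$$\mathbb E\,\mathrm{Var}(S\mid N_1,\dots,N_k)\le\frac1m\sum_iP_i\,\mathbb Eg(N_i)^2\lesssim\frac{\log^2f+\log^2k+B^{1/4}\beta_Q}{m}.$$
Here $\log^2k/m=\beta_P\log^3k/k\lesssim\beta_P^2+1/B$ and $B^{1/4}\beta_Q/m\lesssim\beta_Q^2+1/B$. Combining these estimates with (4) proves the risk bound.

*The event $\mathcal E$.* Let $\bar Q_i=Q_i\vee(16/k)$. Then $mf\bar Q_i\ge mP_i\vee16\log k$, so the Chernoff bound gives $\mathbb P(\hat P_i>2f\bar Q_i)\le k^{-2}$. If $Q_i\ge16/k$, then $nQ_i\ge16\log k$, so $\mathbb P(N_i<nQ_i/2)\le k^{-2}$. Outside the union of these events, $\mathcal E$ holds. ∎

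## Appendix E: Proof of Proposition 3

Let $r=\lfloor B/(C_3\kappa)\rfloor$ for a large constant $C_3$. If $r=0$, the output $0$ has risk at most $\log^2f\lesssim\kappa\log^2f/B$. So assume $r\ge1$, in which case $\kappa$ equals $\log(k/B)$ or $\log f$.

### A. Conveying the Symbols

We use shared rejection sampling with hashing, in the manner of [11]. Let $(I_t,\tau_t)_{t\ge1}$ be shared i.i.d. uniform points of $[k]\times[0,1]$. Alice accepts $t$ if $\tau_t\le\hat P_{I_t}$, which has probability $1/k$. Given the samples, the symbols $Z_1,\dots,Z_r$ at her first $r$ accepted indices are i.i.d. from $\hat P$.

If $\kappa=\log(k/B)$, she sends their multiset. There are at most $(2ek/r)^r$ possibilities, and $k/r\le2C_3\kappa e^\kappa$. For large $C_3$ this takes at most $B/2$ bits.

Otherwise $\kappa=\log f$, and Bob forms the list
$$\mathcal T=\big\{t\le2rk:\ \tau_t\le32f\,(N_{I_t}/n+1/k)\big\}.$$
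Given the samples, its size is binomial with mean at most $128rf$. By Chebyshev's inequality and Lemma 4, with probability $1-O(1/r)$ we have $|\mathcal T|\le256rf$ and all of Alice's $r$ indices lie in $\mathcal T$.

Alice sends the value of a shared uniformly random hash function at her set of indices. Its length is $\lceil r\log_2(256ef)+\log_2r\rceil\le B/2$. On the event above, $\mathcal T$ has at most $(256ef)^r$ subsets of size $r$, so a wrong subset has the same hash with probability at most $1/r$.

In both cases Bob recovers the symbols with probability $1-O(1/r)$.

### B. The Estimate and Its Risk

Alice can compute
$$\Gamma=H(\hat P)-\hat H+\frac1r\sum_j\log\hat P_{Z_j}.$$
Let $D^\circ=\Gamma+\frac1r\sum_jg(N_{Z_j})$. Given the samples, $D^\circ$ has mean $\widetilde D$.

For $\xi=\hat P_{Z_1}/\widetilde Q_{Z_1}$, independence of the two samples and (8) give
$$\mathbb E\xi\le\sum_i\frac{P_i^2+P_i/m}{Q_i}\le f+\frac{kf}m\le2f^{3/2},\qquad \mathbb E\xi^{-1}\le1+\frac kn\le2.$$
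Hence, by (9), (10) and $\kappa\le\log f$,
$$\mathbb E(D^\circ-\widetilde D)^2\le\frac{\mathbb E\big(g(N_{Z_1})+\log\hat P_{Z_1}\big)^2}{r}\lesssim\frac{\log^2f+B^{1/4}\beta_Q}{r}\lesssim\frac{\kappa\log^2f}{B}+\beta_Q^2.$$

Alice sends $\Gamma$ modulo $2\log f$, to within $(\log f)/B$. This takes $\lceil\log_2B\rceil\le B/2$ bits. Bob adds his average and outputs the point of $[0,\log f]$ nearest to the result on the circle $\mathbb R/(2\log f)\mathbb Z$. On $[0,\log f]$ the circle metric is the usual one, so correct decoding implies
$$|\hat D-D(P\|Q)|\le2|D^\circ-D(P\|Q)|+\frac{2\log f}{B}.$$
Decoding failures contribute $O(\log^2f/r)$ to the risk. Lemma 4 completes the proof. ∎

## Appendix F: Proof of Proposition 4

Let $r=\lfloor B/3\rfloor$ and $T=\lceil n/k\rceil\le2n/k$. Write
$$g(N)=h_n-h_{N\vee T}+y(N),\qquad y(N)=(h_T-h_N)_+-\psi(N).$$

### A. Small Counts

Let $S_1=\sum_i\hat P_iy(N_i)$. Draw a shared uniform symbol $I$ and an independent shared threshold $\tau>0$ with density $(1+\tau)^{-2}$. Using two bits, Bob sends
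$$\sigma=\mathrm{sign}(y(N_I))\,\mathbf 1\{|y(N_I)|>\tau\}.$$
Given the samples, $k\hat P_I\sigma(1+\tau)^2$ has mean $S_1$ and second moment $O\big(k\sum_i\hat P_i^2(|y(N_i)|+|y(N_i)|^3)\big)$.

Put $\omega=T/(N+1)$. The quantity $(h_T-h_N)_+$ vanishes for $N\ge T$ and is at most $1+\log\omega$ otherwise. Therefore
$$|y(N)|+|y(N)|^3\lesssim(\omega\wedge\sqrt\omega)+\frac{A^3}{(N+1)^2}.$$
By (8), the unconditional second moment is at most a constant times
$$k\sum_iP_i^2\Big(\frac1{kQ_i}+\frac{A^3}{(nQ_i)^2}\Big)+\frac km\sum_iP_i\Big(\frac1{\sqrt{kQ_i}}+\frac{A^3}{nQ_i}\Big)\le f+A^3\Big(\frac{kf}n\Big)^2+\frac km\Big(\sqrt f+\frac{A^3kf}{n}\Big).$$
Since $k/m\le\sqrt f$, this is $O(f+\sqrt B\beta_Q^2)$. The average $\hat S_1$ of $r$ independent repetitions thus satisfies
$$\mathbb E(\hat S_1-S_1)^2\lesssim\frac fB+\beta_Q^2.$$

### B. Large Counts

Alice sets $t_i=T\vee\lceil n\hat P_i/(32f)\rceil$. Define two vectors indexed by $[k]\times[n]$:
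$$w(i,t)=\frac{\hat P_i}{t}\,\mathbf 1\{t>t_i\},\qquad v(i,t)=\mathbf 1\{t\le N_i\}.$$
Alice knows $w$ and Bob knows $v$. They satisfy $\|v\|^2=n$ and $\|w\|^2\le\sum_i\hat P_i^2/t_i\le32f/n$. On $\mathcal E$ we have $T\le t_i\le N_i\vee T$, so
$$\sum_i\hat P_ih_{N_i\vee T}=\sum_i\hat P_ih_{t_i}+S_2,\qquad S_2=\langle w,v\rangle.$$

We estimate $S_2$ from signs of random projections, as in [12]. For a shared standard Gaussian vector $G$, Bob sends $\mathrm{sign}\langle G,v\rangle$. Given the samples,
$$\sqrt{\pi n/2}\;\mathrm{sign}\langle G,v\rangle\,\langle G,w\rangle$$
has mean $S_2$ and second moment at most $16\pi f$. The average $\hat S_2$ of $r$ repetitions satisfies $\mathbb E(\hat S_2-S_2)^2\lesssim f/B$.

### C. The Estimate and Its Risk

Bob has sent $3r\le B$ bits. Alice outputs
$$h_n-\sum_i\hat P_ih_{t_i}-\hat S_2+\hat S_1-\hat H,$$
clipped to $[0,\log f]$. On $\mathcal E$, the unclipped value equals $\widetilde D+(\hat S_1-S_1)-(\hat S_2-S_2)$, and clipping does not increase the error. The complement of $\mathcal E$ contributes at most $2\log^2f/k\lesssim f/B$.

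Finally, $\log^2f/m\le\sqrt f\log^2f/k\lesssim f/B$. Lemma 4 now gives the claimed bound. ∎
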